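\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\env}{\varphi_\lambda}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\B}[1]{\textup{(B$_{#1}$)}}
\newcommand{\BDD}{\textup{(B$_{\text{D-D}}$)}}

\begin{document}

\title{Weakly Convex Minimization without Subgradient Upper Bounds:\\ Optimal Complexity under Every Growth Condition}
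\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the proximal subgradient method for minimizing a sum $f+r$ of nonsmooth weakly convex functions. Existing rates for the gradient of the Moreau envelope require an upper bound on the subgradients or bounded level sets. We show that neither is needed. With a normalized stepsize, the method finds an $\eps$-stationary point in $O(\eps^{-8})$ iterations on any such objective that is bounded below, and with diminishing steps the envelope gradient tends to zero. If the subgradients of $f$ grow like $\|x\|^p$, the bound improves to $O(\eps^{-4-2q})$ with $q=\min\{p,2p/(p+1)\}$. All these exponents are optimal among deterministic and randomized first-order methods. They are instances of one formula, which gives the dimension-free oracle complexity for an arbitrary growth function. We also extend the upper bounds to stochastic subgradients.
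\end{abstract}

\noindent{\bf Keywords:} weak convexity, non-Lipschitz optimization, proximal subgradient, oracle complexity, stochastic subgradient.

\noindent{\bf MSC Classification:} 90C26, 90C60, 65K05, 49J52.

\section{Introduction}
The subject of this paper is the composite problem
\begin{equation}\label{eq:P}
\min_{x\in\X}\ \varphi(x):=f(x)+r(x),
\end{equation}
where $\X\subseteq\R^d$ is closed and convex, $f$ and $r$ are weakly convex, and the infimum $\varphi^*$ is finite. We solve it by Algorithm~\ref{alg:1}. Following Davis and Drusvyatskiy~\cite{DD}, we call $x$ \emph{$\eps$-stationary} if $\|\nabla\env(x)\|\le\eps$, where $\env$ is the Moreau envelope.

\begin{algorithm}[ht]
\caption{Prox-SubGrad for problem \eqref{eq:P}, started at $x^0$}\label{alg:1}
\begin{algorithmic}[1]
\For{$k=0,1,\dots$}
\State Obtain $g^k=g(x^k)\in\partial f(x^k)$ and select $\alpha_k>0$.
\State Set $x^{k+1}=\arg\min_{x\in\X}\ \ip{g^k}{x}+r(x)+\frac1{2\alpha_k}\|x-x^k\|^2$.
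\EndFor
\end{algorithmic}
\end{algorithm}

Zhu, Zhao and Zhang~\cite{ZZZ} organized the analysis of this method around a list of subgradient upper bounds. With $g(x)\in\partial f(x)$, $h(x)\in\partial r(x)$ and $x\in\X$, the list includes
\begin{center}
\begin{tabular}{ll}
\BDD & $\|g(x)\|\le L_f$,\\
\B1 & $\|h(x)\|\le L_r$,\\
\B2 & $\|g(x)+h(x)\|\le c_1\|x\|+c_2$,\\
\B3 & $\|g(x)+h(x)\|^2\le c_3[\env(x)-\varphi^*]+c_4$,\\
\B4 & $\|g(x)+h(x)\|^2\le c_5\|\nabla\env(x)\|^2+c_6$.
\end{tabular}
\end{center}
Their main result \cite[Theorem 4.1]{ZZZ} gives $\min_{k\le T}\|\nabla\env(x^k)\|^2=O(T^{-1/2})$ under \BDD, \B3 or \B4, and $\nabla\env(x^k)\to0$ under \B3 or \B4. Condition \B1 is treated there together with level boundedness. Condition \B2, which is often easy to check, is usable there only through further hypotheses, such as global error bounds, that turn it into \B3 or \B4. We ask what holds under \B2 alone, and what holds with no subgradient upper bound.

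\subsection{Motivating examples}
{\tt Application 1 (blind deconvolution).} One of the examples in \cite{ZZZ} is
\[
f(u,v)=\frac1n\sum_{i=1}^n|\ip{a_i}{u}\ip{b_i}{v}-c_i|,\qquad r=0 .
\]
It is weakly convex and satisfies \B2. Since $f(tu,v/t)=f(u,v)$, it is not level bounded. Already for $f(u,v)=|uv-1|$, the minimizer $(t,1/t)$ has the subgradient $(1/t,t)$. Hence \BDD, \B3 and \B4 all fail.

\medskip\noindent
{\tt Application 2 (penalized side constraints).} Add to this objective a convex penalty such as $\sum_j\max\{\ip{d_j}{u}-e_j,0\}^4$ or $\sum_j\exp(\ip{d_j}{u}-e_j)$. The sum is weakly convex and nonnegative. It violates \B2, and it need not be level bounded.

\subsection{Related literature}
Normalized stepsizes go back to Shor~\cite{Shor}. For convex problems they keep the iterates near a minimizer, so that a local bound suffices for a rate; see Grimmer~\cite{Grimmer}. This mechanism is not available for weakly convex problems. There, Davis and Drusvyatskiy~\cite{DD} introduced the Moreau envelope analysis and obtained the complexity $O(\eps^{-4})$ for Lipschitz $f$.

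Apart from \cite{ZZZ}, the closest work is that of Li, Zhao, Zhu and So~\cite{LZZS}. They proved $O(\eps^{-4})$ for the normalized method when the level sets are bounded, with a constant that involves the Lipschitz modulus on a level set. Gao and Deng~\cite{GD} obtained stochastic results of this kind, also by confining the iterates to a bounded set. We borrow their device of normalizing by an independent sample. Bregman methods \cite{DDM,JBZ} accommodate fast growth by changing the algorithm and the stationarity measure.

Li and Pan~\cite{LP} showed that $\eps^{-4}$ is optimal for Lipschitz weakly convex functions, even with an exact oracle; see also Liu~\cite{Liu}. Our lower bound is a reduction to their theorem. Fazla, Kaya, Upadhyay and Hashemi~\cite{FKUH} obtained the complexity $\eps^{-6}$ when the \emph{variance} of a stochastic oracle grows quadratically with the distance from $x^0$. Their weakly convex result assumes a Lipschitz objective. We share with them the principle that a method can be forced to work at distance of order $1/\eps$ from its start. In our lower bound the oracle is exact and the growth belongs to the function.

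\subsection{Main contributions and outline of the paper}
Let $\ell$ be the sum of the weak convexity moduli, and let $\Delta$ bound the initial gap. Let $\omega(a)\in[0,\infty]$ bound the subgradients of $f$ within distance $a$ of $x^0$. We show that the complexity is governed by the \emph{effective subgradient bound}
\begin{equation}\label{eq:Gamma}
\Gamma(R):=\sup_{0<a\le R}\ \min\Big\{\omega(a),\ \frac{\ell R^2}{a}\Big\}.
\end{equation}
For small $\eps$, Prox-SubGrad needs at most of the order of
\[
\frac{\ell\Delta}{\eps^4}\,\Gamma\Big(\frac{\Delta}{\eps}\Big)^2
\]
iterations (Theorem~\ref{thm:main}), and no first-order method does better in the worst case (Theorem~\ref{thm:lower}). Both statements hold up to absolute constants inside and outside $\Gamma$. Since $\Gamma(R)=O(R^2)$ however fast $\omega$ grows, the exponent never exceeds $8$. Table~\ref{tab:1} lists the main cases. Its first row is known \cite{DD,LP}, and to our knowledge the others are new. We also prove that $\nabla\env(x^k)\to0$ with no subgradient bound and no level boundedness (Theorem~\ref{thm:limit}). The rates of \cite[Theorem 4.1]{ZZZ} are recovered, for our stepsizes, as special cases.

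\begin{table}[ht]
\centering
\caption{Rates without level boundedness or error bounds}\label{tab:1}
\begin{tabular}{lccc}
\toprule
Subgradient growth & Order of $\Gamma(R)$ & $\min_{k\le T}\|\nabla\env(x^k)\|^2$ & Oracle complexity\\
\midrule
bounded & $1$ & $O(T^{-1/2})$ & $\Theta(\eps^{-4})$\\
$\|x\|^p$, $0<p<1$ & $R^p$ & $O(T^{-1/(2+p)})$ & $\Theta(\eps^{-4-2p})$\\
linear & $R$ & $O(T^{-1/3})$ & $\Theta(\eps^{-6})$\\
$\|x\|^p$, $p>1$ & $R^{2p/(p+1)}$ & $O(T^{-(p+1)/(4p+2)})$ & $\Theta(\eps^{-8+4/(p+1)})$\\
unrestricted & $R^2$ & $O(T^{-1/4})$ & $\Theta(\eps^{-8})$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:sub} derives the subgradient bounds that follow from weak convexity itself. Section~\ref{sec:conv} contains the convergence analysis and the lower bound, and Section~\ref{sec:sto} treats stochastic subgradients. The longer computations are in the appendices.

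\section{Preliminaries}\label{sec:pre}
\subsection{Weak convexity and subdifferentials}
A function $\psi:\R^d\to\R\cup\{+\infty\}$ is $\rho$-weakly convex if $\psi+\frac\rho2\|\cdot\|^2$ is convex. The set $\partial\psi(x)$ is the subdifferential of that convex function at $x$, shifted by $-\rho x$. Thus $v\in\partial\psi(x)$ means
\begin{equation}\label{eq:wc}
\psi(y)\ge\psi(x)+\ip v{y-x}-\tfrac\rho2\|y-x\|^2\qquad\text{for all }y.
\end{equation}
From now on the indicator of $\X$ is included in $r$. The following assumption is in force throughout.

\begin{assumption}\label{as:1}
The functions $f,r:\R^d\to\R\cup\{+\infty\}$ are lower semicontinuous and weakly convex with moduli $\rho,\eta\ge0$, and $\ell:=\rho+\eta>0$. The set $\partial f(x)$ is nonempty for $x\in\dom r$. The initial point satisfies $x^0\in\dom r\cap\inte\dom f$ and $\varphi(x^0)-\varphi^*\le\Delta$, where $0<\Delta<\infty$.
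\end{assumption}

The requirements on $\partial f$ and $\dom f$ are automatic if $f$ is finite on $\R^d$. A minimizer need not exist. Under Assumption~\ref{as:1}, $\dom\varphi=\dom r$ and $\partial\varphi=\partial f+\partial r$ \cite[Theorem 23.8]{Rock70}.

\subsection{The Moreau envelope}
For $0<\mu<1/\ell$, let $\varphi_\mu(x)=\min_y\{\varphi(y)+\frac1{2\mu}\|x-y\|^2\}$. The minimizer $p$ is unique, $\varphi_\mu$ is continuously differentiable, and $\nabla\varphi_\mu(x)=(x-p)/\mu\in\partial\varphi(p)$; see \cite{DD}. We fix $\lambda=1/(2\ell)$, denote the corresponding minimizer by $\hat x$, and set
\[
\Psi(x,y):=\varphi(y)+\ell\|x-y\|^2,\qquad U(x,y):=\Psi(x,y)-\env(x).
\]
The function $\Psi(x,\cdot)$ is $\ell$-strongly convex, and $\varphi(\hat x)\ge\varphi^*$. Therefore
\begin{equation}\label{eq:U}
U(x,y)\ge\tfrac\ell2\|y-\hat x\|^2,\qquad \|\nabla\env(x)\|^2\le4\ell\,[\env(x)-\varphi^*].
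\end{equation}
By the sum rule, we can fix for each $x$ a decomposition
\begin{equation}\label{eq:split}
\nabla\env(x)=2\ell(x-\hat x)=\hat g(x)+\hat h(x),\qquad \hat g(x)\in\partial f(\hat x),\quad\hat h(x)\in\partial r(\hat x).
\end{equation}

\begin{lemma}\label{lem:env}
Let $\psi$ be lower semicontinuous and $\ell$-weakly convex, let $0<\mu<1/\ell$, and let $v\in\partial\psi(y)$. Then for all $x$,
\[
\|\nabla\psi_\mu(x)\|\le\frac{\|v\|+2\|x-y\|/\mu}{1-\mu\ell}.
\]
\end{lemma}
\begin{proof}
Let $p$ be the minimizer defining $\psi_\mu(x)$. Adding \eqref{eq:wc} at $p$ and at $y$ gives $\ip{(x-p)/\mu-v}{p-y}\ge-\ell\|p-y\|^2$. Hence $(1-\mu\ell)\|p-y\|\le\|x-y\|+\mu\|v\|$. Now use $\|x-p\|\le\|x-y\|+\|p-y\|$.
\end{proof}
Taking $y=\hat x$ gives $\|\nabla\varphi_\mu(x)\|\le\frac{1+2\lambda/\mu}{1-\mu\ell}\|\nabla\env(x)\|$. So our upper bounds carry over to every $\mu<1/\ell$.

\section{Subgradient upper bounds implied by weak convexity}\label{sec:sub}
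\begin{definition}[General growth bound]
A \emph{growth function} is a nondecreasing map $\omega:(0,\infty)\to[0,\infty]$ that is finite somewhere. We say that \B\omega\ holds if, whenever $\omega(a)<\infty$, the closed ball of radius $a$ about $x^0$ lies in $\inte\dom f$ and all subgradients of $f$ on this ball have norm at most $\omega(a)$. The associated function $\Gamma$ is given by \eqref{eq:Gamma}.
\end{definition}

A weakly convex function is locally Lipschitz on the interior of its domain. So \emph{every} $f$ in Assumption~\ref{as:1} satisfies \B\omega, for some $a_0,L_0>0$, with
\begin{equation}\label{eq:local}
\omega(a)=L_0\ \text{ for }a\le a_0,\qquad\omega(a)=\infty\ \text{ for }a>a_0 .
\end{equation}
This is the unrestricted case of Table~\ref{tab:1}. Below, $\omega$ is any growth function for which \B\omega\ holds.

\subsection{Relationship between the growth function and the effective bound}
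\begin{proposition}\label{prop:Gamma}
The function $\Gamma$ is finite and nondecreasing, and for all $R,b>0$,
\begin{equation}\label{eq:Gbounds}
\omega(0+)\le\Gamma(R)\le\omega(R),\qquad\Gamma(R)\le\max\{\omega(b),\ell R^2/b\}.
\end{equation}
For a constant $C>0$ and $R\to\infty$, the following hold.
\begin{itemize}
\item[\rm(i)] If $\omega(a)=C(1+a)^p$ with $p\ge0$, then $\Gamma(R)=\Theta(R^q)$ with $q=\min\{p,2p/(p+1)\}$.
\item[\rm(ii)] If $\omega(a)=Ce^a$, then $\Gamma(R)=\Theta(R^2/\log R)$.
\item[\rm(iii)] If $\omega$ is given by \eqref{eq:local}, then $\Gamma(R)=\ell R^2/a_0$ for all large $R$.
\end{itemize}
\end{proposition}
\begin{proof}
Monotonicity and the first two inequalities follow from the definition. For the third, treat $a\le b$ and $a>b$ separately. It implies finiteness. For (i) with $p\le1$, use $\Gamma\le\omega$ and take $a=R$ in \eqref{eq:Gamma}. For (i) with $p\ge1$, take $a=b=R^{2/(p+1)}$. For (ii), take $a=2\log R$ and $b=\log R$. For (iii), let $a\downarrow a_0$ and take $b=a_0$.
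\end{proof}

\subsection{Two pointwise bounds}
For $x,y\in\dom f$ and any vector $g$, put
\[
D_y(x,g):=f(y)-f(x)-\ip g{y-x}+\tfrac\rho2\|y-x\|^2 .
\]
This gap is affine in $g$, and it is nonnegative if $g\in\partial f(x)$. A subgradient at distance $R$ from $x^0$ can be far larger than $\Gamma(R)$. The next lemma shows that its gap $D_{x^0}$ is then large too, which will force the step to pull the iterate back toward $x^0$. The proof adapts the classical interior-ball estimate for monotone operators \cite{Rock69,Cepa}.

\begin{lemma}\label{lem:self}
If $R>0$, $\|x-x^0\|\le R$ and $g\in\partial f(x)$, then
\[
\|g\|\le\Gamma(R)\Big(\frac52+\frac{D_{x^0}(x,g)}{\ell R^2}\Big).
\]
\end{lemma}
\begin{proof}
We may assume $g\ne0$. It suffices to prove the bound with an arbitrary $G>\Gamma(R)$ in place of $\Gamma(R)$. Let $a=\min\{R,\ell R^2/G\}$. Since $\min\{\omega(a),\ell R^2/a\}<G\le\ell R^2/a$, we have $\omega(a)<G$. If $a=R$, then $\|g\|\le G$ and we are done.

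Otherwise $a=\ell R^2/G<R$. Let $y=x^0+ag/\|g\|$. The mean value theorem gives $f(y)\le f(x^0)+aG$. Also $\|y-x\|^2\le\|x-x^0\|^2+3R^2$, so \eqref{eq:wc} gives
\[
f(y)\ge f(x^0)-D_{x^0}(x,g)+a\|g\|-\tfrac32\ell R^2 .
\]
Compare the two bounds and divide by $a$.
\end{proof}

At a proximal point, the gap is automatically small. This will let us handle a non-Lipschitz $r$.

\begin{lemma}\label{lem:ghat}
Let $W_0(s):=4\Gamma\big(\sqrt{2s^2+2\Delta/\ell}\,\big)$. Then $\|\hat g(x)\|\le W_0(\|x-x^0\|)$ for all $x$.
\end{lemma}
\begin{proof}
Put $R^2=2\|x-x^0\|^2+2\Delta/\ell$, $\delta=\|x-\hat x\|$ and $b=\|\hat x-x^0\|$. The first inequality of \eqref{eq:U} with $y=x^0$ gives $2\delta^2+b^2\le R^2$. In particular, $b\le R$. Add to $D_{x^0}(\hat x,\hat g(x))$ the corresponding nonnegative gap for $r$ and $\hat h(x)$. By \eqref{eq:split},
\[
D_{x^0}(\hat x,\hat g(x))\le\Delta+2\ell\delta b+\tfrac\ell2b^2\le\Delta+\ell(2\delta^2+b^2)\le\tfrac32\ell R^2 .
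\]
Now apply Lemma~\ref{lem:self} at $\hat x$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
Write $R_k=\|x^k-x^0\|$. Given $\beta_k>0$ and a normalizer $N_k\ge0$, we use the stepsize
\begin{equation}\label{eq:step}
\frac1{\alpha_k}=\eta+\frac1{\tau_k},\qquad\frac1{\tau_k}=8\ell+\frac{N_k}{\beta_k}.
\end{equation}
We consider three normalizers:
\begin{itemize}
\item[(N1)] $N_k=\|g^k+h(x^k)\|$, when subgradients $h(x^k)\in\partial r(x^k)$ are available;
\item[(N2)] $N_k=\|g^k\|+W_0(R_k)$;
\item[(N3)] $N_k=\min\{\|g^k+h(x^k)\|,\ 1+\|g^k\|+R_k^2\}$, where the first entry is omitted if no $h(x^k)$ is available.
\end{itemize}
Rules (N1) and (N3) use neither $\omega$ nor $\Delta$. If $r$ is just the indicator of $\X$, we take $h=0$. Then (N1) is a damped form of Shor's rule, and \B1 holds for this selection with $L_r=0$. We need \B1--\B4 only for the subgradients that the method selects.

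\subsection{Recursions of Prox-SubGrad}
The error of one step is measured by
\[
e(x,g):=\min\{\dist(-g,\partial r(x)),\ \|g-\hat g(x)\|\},
\]
where the distance to the empty set is $+\infty$. The next two lemmas are proved in Appendix~\ref{app:B}.

\begin{lemma}[Basic recursion]\label{lem:basic}
Let $x,y\in\dom r$, $g\in\R^d$, $0<\tau\le1/(8\ell)$ and $1/\alpha=\eta+1/\tau$. Let $x^+$ minimize $\ip g\cdot+r+\frac1{2\alpha}\|\cdot-x\|^2$. Then
\[
\|x^+-y\|^2\le(1+\ell\tau)\|x-y\|^2+2\tau[\varphi(y)-\env(x)-D_y(x,g)]+2\tau^2e(x,g)^2 .
\]
\end{lemma}

Each of our rules satisfies $e(x^k,g^k)\le\kappa N_k$ for a constant $\kappa$. For (N1) this holds with $\kappa=1$ by definition, and for (N2) it holds with $\kappa=1$ by Lemma~\ref{lem:ghat}. For (N3) we take $\kappa=\max\{1,\sup_{s\ge0}W_0(s)/(1+s^2)\}$, which is finite by \eqref{eq:Gbounds}. Since $\tau_kN_k\le\beta_k$, we obtain for all $y\in\dom r$
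\begin{equation}\label{eq:rec}
\|x^{k+1}-y\|^2\le(1+\ell\tau_k)\|x^k-y\|^2+2\tau_k[\varphi(y)-\env(x^k)-D_y(x^k,g^k)]+b_k,
\end{equation}
with $b_k=2\kappa^2\beta_k^2$.

We need to know how far the iterates travel. Adding up the step lengths is too crude, because the iterates oscillate. We compare them instead with a slowly moving average of their proximal points,
\begin{equation}\label{eq:anchor}
y^0=x^0,\qquad y^{k+1}=(1-4\ell\tau_k)y^k+4\ell\tau_k\hat x^k .
\end{equation}
A similar averaged center is part of the algorithm of Zhang and Luo~\cite{ZL}. Here it appears only in the proof. Set
\[
V_k=\Psi(x^k,y^k)-\varphi^*,\quad U_k=U(x^k,y^k),\quad A_k=\|x^k-y^k\|^2,\quad D_k=D_{x^0}(x^k,g^k).
\]
All four quantities are nonnegative, and $V_0\le\Delta$.

\begin{lemma}[Recursive relations]\label{lem:four}
Inequality \eqref{eq:rec} with $\tau_k\le1/(8\ell)$ implies
\begin{itemize}
\item[\rm(i)] $\env(x^{k+1})\le\env(x^k)-\frac{\tau_k}4\|\nabla\env(x^k)\|^2+\ell b_k$;
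\item[\rm(ii)] $V_{k+1}\le V_k-2\ell\tau_kU_k+\ell b_k$;
\item[\rm(iii)] $R_{k+1}^2\le(1+\ell\tau_k)R_k^2+2\tau_k\Delta-2\tau_kD_k+b_k$;
\item[\rm(iv)] $A_{k+1}\le(1-4\ell\tau_k)A_k+2\tau_kU_k+\frac{\tau_k}\ell\|\nabla\env(x^k)\|^2+b_k$.
\end{itemize}
\end{lemma}

The next lemma takes the place of an assumed subgradient upper bound.

\begin{lemma}[Distance traveled and average subgradient norm]\label{lem:travel}
Let $\cE>0$ and $t\ge1/\ell$.
\begin{itemize}
\item[\rm(i)] If $\sum_{j<k}\tau_j\le t$ and $V_k+2\ell\sum_{j<k}\tau_jU_j\le\cE$, then $R_k\le5\sqrt{\cE t}$.
\item[\rm(ii)] If $\sum_{k\le T}\tau_k\le t$ and $\Delta+\ell\sum_{k\le T}b_k\le\cE$, then $R_k\le5\sqrt{\cE t}$ for all $k\le T$, and
\[
\sum_{k\le T}\tau_k\|g^k\|\le3t\,\Gamma\big(8\sqrt{\cE t}\,\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:U}, $\ell^2\|\hat x^j-y^j\|^2\le2\ell U_j$. So \eqref{eq:anchor} and the Cauchy--Schwarz inequality give
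\[
\|y^k-x^0\|\le4\ell\sum_{j<k}\tau_j\|\hat x^j-y^j\|\le4\Big(t\sum_{j<k}2\ell\tau_jU_j\Big)^{1/2}\le4\sqrt{\cE t}.
\]
Moreover, $\|x^k-y^k\|^2\le V_k/\ell\le\cE t$.

(ii) Summing Lemma~\ref{lem:four}(ii) shows that part (i) applies to every $k\le T$. Let $R=8\sqrt{\cE t}$. Summing Lemma~\ref{lem:four}(iii), and using $R_0=0$ and $\ell t\ge1$, we get
\begin{equation}\label{eq:sumD}
2\sum_{k\le T}\tau_kD_k\le25\ell\cE t^2+2\Delta t+\cE/\ell\le28\ell\cE t^2\le\ell R^2t .
\end{equation}
Lemma~\ref{lem:self} now gives $\sum_{k\le T}\tau_k\|g^k\|\le\Gamma(R)(\frac52t+\frac12t)$.
\end{proof}

\subsection{Complexity and convergence of Prox-SubGrad}
We bound the weighted average
\[
\eps_T^2:=\frac{\sum_{k\le T}\tau_k\|\nabla\env(x^k)\|^2}{\sum_{k\le T}\tau_k}\ \ge\ \min_{k\le T}\|\nabla\env(x^k)\|^2 .
\]

\begin{theorem}[Complexity under arbitrary growth]\label{thm:main}
Run Prox-SubGrad with the stepsize \eqref{eq:step} and $\beta_k=c/\sqrt{T+1}$, where $c>0$. Let $\eps>0$, $\cE=\Delta+2\ell\kappa^2c^2$ and $R=16\cE/\eps$. Define $\bar N$ by any applicable row of the following table, in which $\Phi$ is nondecreasing in both arguments.
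\begin{center}\upshape
\begin{tabular}{clll}
\toprule
& Rule & Condition & $\bar N$\\
\midrule
(a) & (N3) & none & $3\Gamma(R)+1+R^2$\\
(b) & (N2) & \B\omega & $7\Gamma(R)$\\
(c) & (N1) or (N3) & \B\omega\ and \B1 & $3\Gamma(R)+L_r$\\
(d) & (N1) or (N3) & $\|g(x)+h(x)\|\le\Phi(\|x-x^0\|,\env(x)-\varphi^*)$ & $\Phi(R,\cE)$\\
\bottomrule
\end{tabular}
\end{center}
Then $\eps_T\le\eps$ whenever
\begin{equation}\label{eq:T}
T+1>64\max\Big\{\frac{\ell\cE}{\eps^2},\ \frac{\cE^2\bar N^2}{c^2\eps^4}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
We have $\cE=\Delta+\ell\sum_{k\le T}b_k$. By Lemma~\ref{lem:four}(i),
\[
\env(x^k)-\varphi^*\le\cE\quad(k\le T),\qquad\sum_{k\le T}\tau_k\|\nabla\env(x^k)\|^2\le4\cE .
\]
Suppose that $\eps_T>\eps$, and put $t=4\cE/\eps^2$. The second inequality gives $\sum_{k\le T}\tau_k\le t$. The first and \eqref{eq:U} give $\eps^2\le4\ell\cE$, that is, $t\ge1/\ell$. Thus Lemma~\ref{lem:travel}(ii) applies, and $8\sqrt{\cE t}=R$. In particular, $2R_k^2+2\Delta/\ell\le52\cE t\le R^2$, so that $R_k\le R$ and $W_0(R_k)\le4\Gamma(R)$.

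In rows (a), (b) and (c), the difference $N_k-\|g^k\|$ is therefore at most $1+R^2$, $4\Gamma(R)$ and $L_r$, respectively. In row (d), $N_k\le\Phi(R,\cE)$. Hence $\sum_{k\le T}\tau_kN_k\le t\bar N$ in every row. By \eqref{eq:step}, $\beta_k=\tau_k(N_k+8\ell\beta_k)$. Summing over $k$ yields
\begin{equation}\label{eq:count}
c\sqrt{T+1}\le t\bar N+\frac{8\ell tc}{\sqrt{T+1}} .
\end{equation}
By \eqref{eq:T}, $T+1>16\ell t$, so the last term is less than half of the left side. It follows that $T+1\le4t^2\bar N^2/c^2$, which contradicts \eqref{eq:T}.
\end{proof}

\begin{corollary}\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, the following hold for every fixed $c>0$.
\begin{itemize}
\item[\rm(i)] Rule {\rm(N3)} gives $\eps_T^2=O(T^{-1/4})$ under Assumption~\ref{as:1} alone. The constant depends only on $c$, $\ell$, $\Delta$ and the local constants $a_0,L_0$ in \eqref{eq:local}.
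\item[\rm(ii)] If the subgradients $h(x^k)$ are used, the same rule gives $O(T^{-1/3})$ under \B2, and $O(T^{-1/2})$ under \B3 or \B4.
\item[\rm(iii)] If $\omega(a)=C(1+a)^p$ and $q=\min\{p,2p/(p+1)\}$, then {\rm(N2)} gives $O(T^{-1/(2+q)})$. Under \B1, rules {\rm(N1)} and {\rm(N3)} do so as well, without knowledge of $p$ or $C$.
\end{itemize}
\end{corollary}
\begin{proof}
If $\bar N=O(1+R^q)$, then \eqref{eq:T} holds when $\eps$ is a large enough multiple of $T^{-1/(4+2q)}$. For (i), use row (a) with \eqref{eq:local} and \eqref{eq:Gbounds}, so that $q=2$. For (ii), use row (d), with $q=1$ under \B2 and $q=0$ under \B3. Condition \B4 implies \B3 by \eqref{eq:U}. For (iii), use rows (b) and (c) with Proposition~\ref{prop:Gamma}.
\end{proof}

\begin{remark}
Under \BDD, the constant normalizer $N_k=2L_f$ satisfies $e(x^k,g^k)\le N_k$. The same proof then applies with $\bar N=2L_f$ and gives $O(T^{-1/2})$. Thus all three scenarios of \cite[Theorem 4.1]{ZZZ} are covered.
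\end{remark}

As in \cite{ZZZ}, we call $\{\beta_k\}$ a $\sigma$-sequence if $\beta_k>0$, $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$.

\begin{theorem}[Convergence without a subgradient upper bound]\label{thm:limit}
Run Prox-SubGrad with the stepsize \eqref{eq:step} and a $\sigma$-sequence $\{\beta_k\}$. Use {\rm(N2)} or {\rm(N3)}, or use {\rm(N1)} under \B1. Then $\env(x^k)$ converges and $\nabla\env(x^k)\to0$. In particular, every accumulation point is critical.
\end{theorem}
\begin{proof}
We first show that $\sum\tau_k=\infty$. Suppose not. Lemma~\ref{lem:RS}, applied to Lemma~\ref{lem:four}(iii), shows that $R_k$ is bounded and $\sum\tau_kD_k<\infty$. Lemma~\ref{lem:self} then gives $\sum\tau_k\|g^k\|<\infty$. For each of the rules, $N_k-\|g^k\|$ is bounded above when $R_k$ is bounded. Hence $\sum\beta_k=\sum\tau_k(N_k+8\ell\beta_k)<\infty$, a contradiction.

Next apply Lemma~\ref{lem:RS} to parts (i) and (ii) of Lemma~\ref{lem:four}. The sequences $\env(x^k)$ and $V_k$ converge, and the sums $\sum\tau_k\|\nabla\env(x^k)\|^2$ and $\sum\tau_kU_k$ are finite. So $U_k=V_k+\varphi^*-\env(x^k)$ converges, and its limit is $0$ because $\sum\tau_k=\infty$. Applied to part (iv), Lemma~\ref{lem:RS} now shows that $A_k$ converges and $\sum\tau_kA_k<\infty$. So $A_k\to0$ as well. Finally, \eqref{eq:U} gives $\|x^k-\hat x^k\|\le\sqrt{A_k}+\sqrt{2U_k/\ell}\to0$. The last claim follows from the continuity of $\nabla\env$ and \eqref{eq:split}.
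\end{proof}

\subsection{Optimality of the complexity bounds}
In this subsection $r=0$, $\X=\R^d$ and $x^0=0$. We use the model of \cite{LP}. A query returns the function value and the whole subdifferential. An algorithm starts at $0$, and its $t$-th point is a Borel function of a random seed and the first $t$ replies. For a class $\mathcal F$ of $\ell$-weakly convex functions and $\nu\in[0,1)$, define
\[
\mathcal T_{\eps,\nu}(\mathcal F)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \inf\big\{t:\ \mathbb P\big(\|\nabla f_{1/(2\ell)}(x^t)\|\le\eps\big)\ge1-\nu\big\}.
\]
Consider the finite-valued $\ell$-weakly convex functions, in all dimensions, with $f(0)-\inf f\le\Delta$. Let $\mathcal F(\omega,\ell,\Delta)$ consist of those that satisfy \B\omega. Let $\mathcal F_{\rm Lip}(G,\ell,\Delta)$ consist of those that are $G$-Lipschitz.

\begin{proposition}[Li and Pan {\cite[Theorem 3.1]{LP}}]\label{prop:LP}
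Suppose that $0<\eps\le\frac1{512}\min\{G,\sqrt{\ell\Delta}\}$ and $\Delta\le\frac{G^2}{\ell}\exp\big(\frac{G^2}{200\eps^2}\big)$. Then for every $\nu\in[0,1)$,
\[
\mathcal T_{\eps,\nu}(\mathcal F_{\rm Lip}(G,\ell,\Delta))\ge2^{-29}\ell G^2\Delta/\eps^4 .
\]
\end{proposition}

We hide an arbitrary $G$-Lipschitz instance $H$ at the end of a long, gentle ramp. The new function must be almost flat on a ball about the origin, and the gluing must create no new near-stationary points. The next lemma, proved in Appendix~\ref{app:B}, achieves both.

\begin{lemma}[Lifting]\label{lem:lift}
Let $H:\R^d\to\R$ be $1$-weakly convex and $G$-Lipschitz, with $H(0)=0$ and $H\ge-\Delta'$. Let $0<4\eps\le\min\{G,\sqrt{\Delta'}\}$ and $S=\Delta'/(4\eps)$. Define $Q:\R\to\R$ by $Q(0)=0$ and $Q'(u)=\min\{\max\{u,0\},G\}$. On $\R\times\R^d$ let $F=\max\{F_0,F_1,F_2\}$, where
\begin{align*}
F_0(s,z)&=2\Delta'-4\eps s,\\
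F_1(s,z)&=H(z)-Q(S-s),\\
F_2(s,z)&=F_1(s,z)+2Q(\|z\|)-2Q(s-S).
\end{align*}
\begin{itemize}
\item[\rm(i)] $F$ is $2$-weakly convex and $4G$-Lipschitz, and $\inf F=\inf H$. If $H$ has a minimizer, so does $F$.
\item[\rm(ii)] $F=F_0$ on a neighborhood of the closed ball of radius $a_1=\frac1{24}\min\{S,S^2/G\}$ about $0$.
\item[\rm(iii)] If $\|\nabla F_{1/4}(\tilde s,\tilde z)\|\le\eps$, then $\|\nabla H_{1/2}(\tilde z)\|\le10\eps$. Here the fractional subscripts denote Moreau envelopes.
\end{itemize}
\end{lemma}

\begin{theorem}[Oracle complexity for every growth function]\label{thm:lower}
Let $\omega$ be a growth function with $\omega(0+)>0$. There is $\eps_0>0$, depending only on $\omega(0+)$, $\ell$ and $\Delta$, such that for all $0<\eps\le\eps_0$ and $\nu\in[0,1)$,
\[
2^{-50}\,\frac{\ell\Delta}{\eps^4}\,\Gamma\Big(\frac{\Delta}{288\eps}\Big)^2\ \le\ \mathcal T_{\eps,\nu}(\mathcal F(\omega,\ell,\Delta))\ \le\ 2^{15}\,\frac{\ell\Delta}{\eps^4}\,\Gamma\Big(\frac{32\Delta}{\eps}\Big)^2 .
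\]
\end{theorem}
\begin{proof}
For the upper bound, use Theorem~\ref{thm:main}(b) with $c^2=\Delta/(2\ell)$, so that $\cE=2\Delta$ and $R=32\Delta/\eps$. If $\eps\le\omega(0+)$, then $\eps\le\Gamma(R)$, and the right side of \eqref{eq:T} equals $512\cdot49\,\ell\Delta\Gamma(R)^2/\eps^4$. Let $T$ be its integer part. One of $x^0,\dots,x^T$ is then $\eps$-stationary.

We turn to the lower bound. Multiplying $f$ by a constant multiplies $\ell,\Delta,\eps,\omega,\Gamma$ by that constant and leaves the claim unchanged. So we may assume $\ell=2$. Put
\[
\Delta'=\frac\Delta3,\qquad S=\frac{\Delta'}{4\eps},\qquad G=\frac15\Gamma\Big(\frac S{24}\Big)=\frac15\Gamma\Big(\frac\Delta{288\eps}\Big).
\]
We have $G\ge\omega(0+)/5$. Hence, for $\eps$ below a threshold of the stated kind, the condition on $\eps$ in Lemma~\ref{lem:lift} holds, and Proposition~\ref{prop:LP} applies to $\mathcal F_{\rm Lip}(G,1,\Delta')$ at accuracy $10\eps$.

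Take $H$ in that class, and let $F$ be the lifting of $H-H(0)$. We claim that $F\in\mathcal F(\omega,2,\Delta)$. By Lemma~\ref{lem:lift}(i) and (ii), $F$ is $2$-weakly convex and $F(0)-\inf F\le3\Delta'=\Delta$. On the ball of radius $a_1$, its subgradients have norm $4\eps$, which is at most $\omega(0+)$ for small $\eps$. Since $\Gamma(S/24)>4G$, there is $a\le S/24$ with $\omega(a)>4G$ and $2(S/24)^2/a>4G$. This $a$ is at most $a_1$, so $\omega(a_1)>4G$. As $F$ is $4G$-Lipschitz, \B\omega\ holds on the larger balls too. This proves the claim.

Now take any algorithm for $\mathcal F(\omega,2,\Delta)$ and run it on $F$. Its first query is the origin, where we learn $H(0)$. By the subdifferential rule for a finite maximum, the reply at $(s,z)$ can be computed from $H(0)$ and one query to $H$ at $z$. So the $z$-components of its points form an algorithm for $\mathcal F_{\rm Lip}(G,1,\Delta')$. By Lemma~\ref{lem:lift}(iii),
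\[
\mathcal T_{\eps,\nu}(\mathcal F(\omega,2,\Delta))\ge\mathcal T_{10\eps,\nu}(\mathcal F_{\rm Lip}(G,1,\Delta'))\ge\frac{2^{-29}G^2\Delta'}{10^4\eps^4}=\frac{2^{-29}}{1.5\cdot10^6}\cdot\frac{\ell\Delta\,\Gamma(S/24)^2}{\eps^4}.
\]
Finally, $1.5\cdot10^6<2^{21}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} and Proposition~\ref{prop:Gamma} give the last column of Table~\ref{tab:1}. Exponential growth gives $\Theta(\eps^{-8}/\log^2(1/\eps))$, and the purely local bound \eqref{eq:local} gives $\Theta(\ell^3\Delta^5/(a_0^2\eps^8))$. In particular, the $O(\eps^{-4})$ bound of \cite{ZZZ} cannot be extended uniformly to \B2 by any first-order method. These are worst-case statements: the hard function and its dimension depend on $\eps$.
\end{remark}

\section{Extension to stochastic subgradient methods}\label{sec:sto}
\subsection{The oracle and the stepsize}
Suppose that a measurable oracle $g(x,\xi)$ satisfies, for $x\in\dom r$,
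\[
g(x):=\E\,g(x,\xi)\in\partial f(x),\qquad\E\|g(x,\xi)-g(x)\|^2\le\varsigma(\|x-x^0\|)^2 .
\]
Choose a nondecreasing $W:[0,\infty)\to(0,\infty)$ such that $\max\{\varsigma,W_0\}\le\kappa W$ for some $\kappa\ge1$. The method does not need to know $\kappa$. If $\varsigma(s)=O(1+s^2)$, then $W(s)=1+s^2$ qualifies for every $f$. If the noise level $\varsigma$ and the growth function $\omega$ both grow at most linearly, then $W(s)=1+s$ qualifies.

At iteration $k$, the method Sto-SubGrad draws two fresh independent samples $\xi_k,\xi_k'$. It performs the update of Algorithm~\ref{alg:1} with the vector $g(x^k,\xi_k)$ and the stepsize
\[
\frac1{\alpha_k}=\eta+\frac1{\tilde\tau_k},\qquad\frac1{\tilde\tau_k}=8\ell+\frac{\|g(x^k,\xi_k')\|+W(R_k)}{\beta_k}.
\]
Let $\E_k$ denote expectation conditional on the samples drawn before iteration $k$. In this section $\tau_k:=\E_k\tilde\tau_k$ and $g^k:=g(x^k)$. The quantities $y^k,V_k,U_k,A_k,D_k$ are defined from these as before.

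\subsection{Convergence analysis of Sto-SubGrad}
\begin{lemma}\label{lem:sto}
The four inequalities of Lemma~\ref{lem:four} hold with $\E_k$ applied to their left sides and with $b_k=12\kappa^2\beta_k^2$. Moreover,
\begin{equation}\label{eq:jensen}
\beta_k\le\tau_k\big(\|g^k\|+2\kappa W(R_k)+8\ell\beta_k\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $Z_k=\|g(x^k,\xi_k)-g(x^k,\xi'_k)\|/W(R_k)$, so that $\E_kZ_k^2\le2\kappa^2$. By Lemma~\ref{lem:ghat},
\[
\tilde\tau_k\,e(x^k,g(x^k,\xi_k))\le\tilde\tau_k\big(\|g(x^k,\xi_k')\|+(Z_k+\kappa)W(R_k)\big)\le\beta_k(\kappa+Z_k),
\]
and $\E_k(\kappa+Z_k)^2\le6\kappa^2$. Let $y\in\dom r$ depend only on the earlier samples. Since $D_y$ is affine in $g$ and the two new samples are independent,
\[
\E_k\big[\tilde\tau_kD_y(x^k,g(x^k,\xi_k))\big]=\tau_kD_y(x^k,g^k).
\]
So Lemma~\ref{lem:basic} gives \eqref{eq:rec} with $\E_k$ on the left. The proof of Lemma~\ref{lem:four} uses \eqref{eq:rec} only for $y\in\{x^0,\hat x^k,y^k\}$, with weights determined by the earlier samples. It therefore applies unchanged. Inequality \eqref{eq:jensen} follows from Jensen's inequality for $u\mapsto1/u$ and the bound $\E_k\|g(x^k,\xi_k')\|\le\|g^k\|+\kappa W(R_k)$.
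\end{proof}

\begin{theorem}[Convergence analysis of Sto-SubGrad]\label{thm:sto}
\leavevmode
\begin{itemize}
\item[\rm(i)] If $\{\beta_k\}$ is a $\sigma$-sequence, then $\nabla\env(x^k)\to0$ almost surely.
\item[\rm(ii)] Let $\beta_k=c/\sqrt{T+1}$, $\eps>0$ and $\nu\in(0,1)$. Put
\[
\cE=\frac{3(\Delta+12\ell\kappa^2c^2)}\nu,\qquad R=\frac{16\cE}\eps,\qquad\bar N=\frac{3\kappa W(R)}\nu .
\]
If \eqref{eq:T} holds, then $\min_{k\le T}\|\nabla\env(x^k)\|\le\eps$ with probability at least $1-\nu$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Apply Lemma~\ref{lem:RS} to relation (iii). Almost surely on the event $\{\sum\tau_k<\infty\}$, the sequence $R_k$ is bounded and $\sum\tau_kD_k<\infty$. Lemma~\ref{lem:self} and \eqref{eq:jensen} would then give $\sum\beta_k<\infty$, so this event is null. The second paragraph of the proof of Theorem~\ref{thm:limit} now applies almost surely.

(ii) By relation (i) and Markov's inequality, the event
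\[
\Omega_1=\Big\{\sum_{k\le T}\tau_k\|\nabla\env(x^k)\|^2\le4\cE\Big\}
\]
has probability at least $1-\nu/3$. By relation (ii), the sequence $V_k+2\ell\sum_{j<k}\tau_jU_j+\ell\sum_{j=k}^Tb_j$ is a nonnegative supermartingale with initial value at most $\nu\cE/3$. By the maximal inequality, it stays at most $\cE$ for all $k\le T$ on an event $\Omega_2$ of probability at least $1-\nu/3$.

If $\eps^2\ge4\ell\cE$, then $x^0$ is $\eps$-stationary by \eqref{eq:U}. So we may assume that $t:=4\cE/\eps^2\ge1/\ell$. Let $\chi_k$ be the indicator of the event that $\sum_{j\le k}\tau_j\le t$ and $\max_{j\le k}R_j\le5\sqrt{\cE t}$. It is determined by the samples before iteration $k$, and $\chi_{k+1}\le\chi_k$. Multiply relation (iii) by $\chi_k$, take expectations and sum. As in \eqref{eq:sumD}, this gives $2\E\sum_{k\le T}\chi_k\tau_kD_k\le\ell R^2t$. Hence $\sum_{k\le T}\chi_k\tau_kD_k\le3\ell R^2t/(2\nu)$ on an event $\Omega_3$ of probability at least $1-\nu/3$.

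Consider an outcome in $\Omega_1\cap\Omega_2\cap\Omega_3$ for which none of $x^0,\dots,x^T$ is $\eps$-stationary. Then $\sum_{k\le T}\tau_k\le t$. Lemma~\ref{lem:travel}(i), whose proof is pathwise, shows that $\chi_k=1$ for all $k\le T$. By Lemma~\ref{lem:self} and the bound $4\Gamma(R)\le W_0(R)\le\kappa W(R)$,
\[
\sum_{k\le T}\tau_k\|g^k\|\le\Big(\frac52+\frac3{2\nu}\Big)t\,\Gamma(R)\le\frac{\kappa tW(R)}\nu .
\]
Summing \eqref{eq:jensen} now yields \eqref{eq:count}, which contradicts \eqref{eq:T} as before.
\end{proof}

For $W(s)=1+s^q$ and fixed $\nu$, part (ii) gives the rate $O(T^{-1/(2+q)})$ for the squared envelope gradient. Part (i) needs neither the level boundedness nor the bounds on the mean subgradient that are assumed in \cite[Theorem 5.1]{ZZZ}. The price is a second sample per step and a known envelope $W$ for the noise. Also, our rate holds in probability, whereas that of \cite{ZZZ} holds in expectation.

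\appendix
\section{A technical lemma on convergent sequences}
\begin{lemma}[Robbins and Siegmund \cite{RS}]\label{lem:RS}
Let $u_k,v_k,m_k,n_k$ be nonnegative random variables adapted to a filtration, with $\E_ku_{k+1}\le(1+m_k)u_k-v_k+n_k$. Then, almost surely on the event $\{\sum m_k<\infty,\ \sum n_k<\infty\}$, the sequence $u_k$ has a finite limit and $\sum v_k<\infty$.
\end{lemma}
Deterministic sequences are a special case.

\section{Proofs in Section~\ref{sec:conv}}\label{app:B}
\subsection{Proof of Lemma~\ref{lem:basic}}
The model $m(z)=f(x)+\ip g{z-x}+r(z)+\frac\eta2\|z-x\|^2$ is convex, and $x^+$ minimizes $m+\frac1{2\tau}\|\cdot-x\|^2$. By strong convexity,
\begin{equation}\label{eq:three}
\|x^+-y\|^2\le\|x-y\|^2-\|x^+-x\|^2+2\tau[m(y)-m(x^+)].
\end{equation}
By the definition of $D_y$,
\[
m(y)=\varphi(y)-D_y(x,g)+\tfrac\ell2\|y-x\|^2 .
\]
Write $\delta=\|x-\hat x\|$, $\hat g=\hat g(x)$ and $\hat h=\hat h(x)$. We give two choices of $u$ for which
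\begin{equation}\label{eq:minor}
m(z)\ge\env(x)+\tfrac\ell2\delta^2+\ip u{z-x}\qquad\text{for all }z.
\end{equation}

The first is $u=g+h$ with any $h\in\partial r(x)$. Then $u\in\partial m(x)$, and $m(x)=\Psi(x,x)\ge\env(x)+\frac\ell2\delta^2$ by \eqref{eq:U}.

The second uses subgradients at the proximal point, as in \cite{DD}. Let
\[
u=g+\hat h+\eta(\hat x-x)=g-\hat g+(2\ell-\eta)(x-\hat x).
\]
Then $u\in\partial m(\hat x)$. By \eqref{eq:wc} for $f$ at $\hat x$ and by \eqref{eq:split},
\begin{align*}
m(\hat x)+\ip u{x-\hat x}&=f(x)+r(\hat x)+\ip{\hat h}{x-\hat x}-\tfrac\eta2\delta^2\\
&\ge\varphi(\hat x)+\ip{\hat g+\hat h}{x-\hat x}-\tfrac\ell2\delta^2=\env(x)+\tfrac\ell2\delta^2 .
\end{align*}
So \eqref{eq:minor} holds again.

Insert \eqref{eq:minor} with $z=x^+$ into \eqref{eq:three}, and use $-\|x^+-x\|^2-2\tau\ip u{x^+-x}\le\tau^2\|u\|^2$. We obtain the asserted inequality with $\tau^2\|u\|^2-\ell\tau\delta^2$ as its last term. For the first choice, this term is at most $\tau^2\|g+h\|^2$. For the second, $\|u\|^2\le2\|g-\hat g\|^2+8\ell^2\delta^2$ and $8\ell\tau\le1$, so it is at most $2\tau^2\|g-\hat g\|^2$. Taking the best choice completes the proof.\qed

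\subsection{Proof of Lemma~\ref{lem:four}}
Part (iii) is \eqref{eq:rec} with $y=x^0$, because $\varphi(x^0)-\env(x^k)\le\Delta$.

For the other parts, drop $D_y\ge0$ from \eqref{eq:rec} and substitute $\varphi(y)-\env(x^k)=U(x^k,y)-\ell\|x^k-y\|^2$. For $y=\hat x^k$ and $y=y^k$ this gives
\begin{align}
\|x^{k+1}-\hat x^k\|^2&\le(1-\ell\tau_k)\|x^k-\hat x^k\|^2+b_k,\label{eq:a}\\
\|x^{k+1}-y^k\|^2&\le A_k+2\tau_kU_k+b_k.\label{eq:b}
\end{align}
Here $y^k\in\dom r$, since $\gamma:=4\ell\tau_k\le\frac12$ and $\dom r$ is convex. By \eqref{eq:a},
\[
\env(x^{k+1})\le\Psi(x^{k+1},\hat x^k)\le\env(x^k)-\ell^2\tau_k\|x^k-\hat x^k\|^2+\ell b_k,
\]
which is (i). In particular, $\Psi(x^{k+1},\hat x^k)-\varphi^*\le V_k-U_k+\ell b_k$. By \eqref{eq:b}, $\Psi(x^{k+1},y^k)-\varphi^*\le V_k+2\ell\tau_kU_k+\ell b_k$. The convexity of $\Psi(x^{k+1},\cdot)$ now yields
\[
V_{k+1}\le V_k+\big(2(1-\gamma)\ell\tau_k-\gamma\big)U_k+\ell b_k\le V_k-2\ell\tau_kU_k+\ell b_k,
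\]
which is (ii). Finally, the convexity of $\|x^{k+1}-\cdot\|^2$, together with \eqref{eq:a} and \eqref{eq:b}, gives
\[
A_{k+1}\le(1-\gamma)A_k+2\tau_kU_k+\gamma\|x^k-\hat x^k\|^2+b_k,
\]
which is (iv).\qed

\subsection{Proof of Lemma~\ref{lem:lift}}
The function $Q$ is convex and nondecreasing. It vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$, where
\begin{equation}\label{eq:Q}
\tfrac12Q'(u)^2\le\tfrac12uQ'(u)\le Q(u)\le Gu .
\end{equation}
The function $z\mapsto Q(\|z\|)$ is convex and continuously differentiable. Its gradient $n(z)$ has norm $Q'(\|z\|)$ and equals $z$ when $\|z\|\le G$.

\medskip\noindent
(i) The functions $Q(S-s)$ and $Q(S-s)+2Q(s-S)$ have $2$-Lipschitz derivatives in $s$. So each $F_i$ is $2$-weakly convex, and so is their maximum. Each $F_i$ is $2G$-Lipschitz in $s$ and $3G$-Lipschitz in $z$, hence $4G$-Lipschitz. For $s\le S$ we have $F\ge F_0\ge\Delta'>\inf H$. For $s\ge S$ we have $F\ge F_1=H(z)$, with equality for fixed $z$ when $s$ is large. The remaining claims follow.

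\medskip\noindent
(ii) On the ball, $s\le S/2$. By \eqref{eq:Q},
\[
F_1\le F_2\le3Ga_1-Q(S/2)\le\tfrac18\min\{GS,S^2\}-\min\{\tfrac14GS,\tfrac18S^2\}\le0<F_0 .
\]
By continuity, $F_0>\max\{F_1,F_2\}$ on a neighborhood of the ball.

\medskip\noindent
(iii) Put $K(z)=H(z)+2Q(\|z\|)$. We first show that
\begin{equation}\label{eq:K}
v\in\partial H(z),\quad w=v+2n(z),\quad\|w\|<G\qquad\Longrightarrow\qquad K(z)\le\tfrac12\|w\|^2 .
\end{equation}
If $\|z\|\ge G$, then $\|w\|\ge2G-\|v\|\ge G$. So $\|z\|<G$ and $w=v+2z$. By \eqref{eq:wc} and $H(0)=0$, we have $H(z)\le\ip vz+\frac12\|z\|^2$. Therefore $K(z)\le\ip wz-\frac12\|z\|^2\le\frac12\|w\|^2$.

Let $(s,z)$ be the proximal point of $(\tilde s,\tilde z)$ for $F$ with parameter $1/4$. Then $\|z-\tilde z\|\le\eps/4$, and some $\zeta=(\zeta_s,\zeta_z)\in\partial F(s,z)$ has $\|\zeta\|\le\eps$. By the rule for a finite maximum and the convexity of $\partial H(z)$, there are $\mu,\theta\in[0,1]$ and $v\in\partial H(z)$ with
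\[
\zeta_s=-4\eps(1-\mu)+\mu m,\qquad\zeta_z=\mu w,
\]
where
\[
m=Q'(S-s)-2\theta Q'(s-S),\qquad w=v+2\theta n(z).
\]
The weights of $F_0,F_1,F_2$ are $1-\mu$, $\mu(1-\theta)$ and $\mu\theta$, and only active pieces have positive weight. Since $\|\zeta\|<4\eps$, we have $\mu>0$. Thus $\max\{F_1,F_2\}\ge F_0$ at $(s,z)$.

\emph{Step 1: $s>S$.} Suppose that $s\le S$. Then $F_2\ge F_1$, with equality only if $z=0$, in which case $m$ and $w$ do not depend on $\theta$. So we may take $\theta=1$, and $m=Q'(S-s)\in[0,G]$. From $F_2\ge F_0\ge\Delta'$ and \eqref{eq:Q} we get $K(z)\ge\Delta'+\frac12m^2$. By \eqref{eq:K}, either $\|w\|\ge G$ or $\|w\|^2\ge2\Delta'+m^2$. In both cases $\|w\|\ge\max\{4\eps,m\}$. Hence
\[
4\eps=\mu(4\eps+m)-\zeta_s\le2\mu\|w\|+|\zeta_s|\le3\eps,
\]
a contradiction.

Since $s>S$, we have $m=-2\theta Q'(s-S)\le0$, and so $4\eps(1-\mu)+\mu|m|=|\zeta_s|\le\eps$. It follows that $\mu\ge3/4$, and that $|m|\le2\eps$ and $\|w\|\le2\eps<G$.

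\emph{Step 2: $\|z\|\le s-S$.} Otherwise $F_2>F_1$, so $\theta=1$. Then $Q'(s-S)\le\eps<G$, which gives $s-S\le\eps$ and $F_0\ge\Delta'-4\eps^2\ge12\eps^2$. But \eqref{eq:K} gives $F_2\le K(z)\le2\eps^2$. This contradicts $\max\{F_1,F_2\}\ge F_0$.

\emph{Step 3.} By Step 2, $2\theta\|n(z)\|\le2\theta Q'(s-S)=|m|$. Hence $\|v\|\le\|w\|+|m|\le4\eps$. Lemma~\ref{lem:env}, applied to $H$ with modulus $1$ and envelope parameter $1/2$, yields
\[
\|\nabla H_{1/2}(\tilde z)\|\le2\big(\|v\|+4\|\tilde z-z\|\big)\le10\eps .
\]
This completes the proof.\qed

\end{document}
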